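# SEC₂ Grammars Are Cryptographically Hard to Learn from Frequencies or from Corrections

Claude

*Autonomous unpublished manuscript*

**Summary.** Simple p-dimensional External Contextual (SEC_p) grammars have no nonterminals, and they are mildly context-sensitive for p ≥ 2. They are known to be learnable from positive data when the number of contexts is fixed. We study efficient learning when that number grows with the grammar, and we obtain two negative results for every p ≥ 2. First, if sparse noisy parities are hard, the distribution of sentences cannot be learned in polynomial time from random positive examples. This holds even when the contexts are known and all have inverse-polynomial probability. For statistical query algorithms, no hardness assumption is needed. Second, under standard assumptions such as the security of RSA, the language cannot be learned in polynomial time from correction and equivalence queries. In dimension one, these queries do suffice.

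## 1 Introduction

Grammatical Inference studies how a grammar can be recovered from data about its language. Since the work of Gold [16], one of its aims has been to find a family that expresses the constructions of natural syntax and can be learned from the evidence available to a child.

Becerra-Bonache [5] proposed the family SEC_p for this purpose. A grammar starts from one tuple of words and repeatedly adjoins contexts to it. Dimension two already gives multiple agreements, crossed agreements and duplication. She proved that, with a bounded number of contexts, these languages are identifiable in the limit from positive data. She left learning from positive data and corrections as future work.

The whole vocabulary of such a grammar is carried by its base and its contexts, so the number of contexts should be allowed to grow. There is a natural reason to hope for efficient learning even then. Every context is applicable at every moment, so each one appears in a sentence derived in one step. The usual hardness proofs hide a computation in a long chain of states or nonterminals, and an SEC grammar has neither.

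We show that, under cryptographic assumptions, this hope fails in dimension two. Our main result concerns frequencies. For any prescribed R, we construct stochastic grammars whose derivations of at most R steps reveal almost nothing about a secret, while longer derivations reveal only noisy parities of it.

After the preliminaries (Section 2), we review earlier work and fix the learning models (Section 3). We then treat frequencies (Section 4) and corrections (Section 5). Section 6 contains concluding remarks.

## 2 Preliminaries

The empty word is λ, the number of occurrences of a in w is |w|ₐ, and [N] = {1, …, N}. The *distance* between two distributions is their total variation distance, that is, half their ℓ₁ distance.

**Definition 1.** An *SEC_p grammar* G = (Σ, B, C) has an alphabet Σ, a base B consisting of one p-tuple of words, and a finite set C of contexts. The context [(α₁, β₁), …, (α_p, β_p)] transforms (x₁, …, x_p) into (α₁x₁β₁, …, α_p x_p β_p). A *sentence* is the concatenation of a tuple derived from the base. The set of sentences is L(G).

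Empty components can be added freely, so a lower bound for p = 2 holds for all p ≥ 2. Our two-dimensional grammars have base (λ, λ), and we write their contexts as ⟨α₁, β₁, α₂, β₂⟩. A sentence then has four consecutive *parts*, one for each coordinate. The first and third parts grow to the left. The second and fourth grow to the right.

**Definition 2.** A *stochastic* SEC_p grammar assigns positive rational probabilities, with sum one, to its contexts and to the action "stop". Actions are drawn independently until "stop" occurs. The *complexity* of the grammar is the larger of its description length and the reciprocal of its smallest probability.

## 3 Positive Data, Frequencies and Corrections

Oates et al. [21] and Becerra-Bonache et al. [6] give polynomial-time procedures for identifying SEC languages in the limit when the number of contexts is fixed. Other mildly context-sensitive families are learnable from positive data under substitutability conditions [20, 22]. We consider two further sources of information.

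### 3.1 Frequencies

Horning [17] showed that random examples can overcome Gold's negative results. Later algorithms rely on distinguishability or on structural conditions [10, 11]. Kearns et al. [18] showed that probabilistic automata with many states can encode noisy parities. Our reduction shares this starting point, but it must work without states.

**Definition 3.** A *learner from frequencies* receives ε, a bound M on the complexity of the target, and independent random sentences. With probability at least 2/3, it outputs a distribution within distance ε of the target distribution. The output may be any polynomial-time program that samples the distribution or evaluates its probabilities.

The learner is *efficient* if it draws at most f(ε)M^d sentences, for some function f and constant d, and runs in time polynomial in M for each fixed ε.

This includes every learner that is polynomial in M and 1/ε. With unlimited time, O(M/ε²) sentences suffice, by selection among 2^{O(M)} candidates [14]. Any obstacle is therefore computational.

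For s ∈ {−1, 1}^N and a sequence I = (i₁, …, i_k) of indices, put χ_I(s) = s_{i₁}⋯s_{i_k}. A *k-equation of bias γ* is a pair (I, z), where I is uniform in [N]^k and z ∈ {−1, 1} has conditional mean γχ_I(s).

**Assumption 1 (sparse noisy parity).** For every c there are k ≥ 3 and a rational γ ∈ (0, 1) with the following property. No probabilistic polynomial-time algorithm distinguishes the following two inputs with advantage 1/2 for all large N:

- N^c independent k-equations of bias γ, for a uniformly random s;
- N^c independent uniformly random pairs (I, z).

This is a weak form of the noisy k-XOR conjecture; see [1, 13] for related formulations. Known polynomial-time methods need roughly N^{k/2} equations, and there are lower bounds for broad families of algorithms [15, 19].

### 3.2 Corrections

Two kinds of *correction query* on a word w have been studied. In the first, the teacher returns the length-lexicographically least z with wz ∈ L, or reports that none exists [7]. In the second, the teacher returns a word of L at minimum edit distance from w [8]. Either answer also tells whether w ∈ L. An *equivalence query* proposes a hypothesis and receives a counterexample if it is wrong.

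A class is *polynomially predictable* with given queries if an algorithm can do the following for every target and every distribution on words of bounded length. It draws labelled examples and asks queries. It then classifies a fresh random word, without further queries, with error at most ε. Its time is polynomial in 1/ε and in the given bounds on target size and word length.

Polynomial-time exact learning with additional equivalence queries implies polynomial prediction, provided the hypotheses can be evaluated in polynomial time [3]. We use the following result.

**Fact 1 (Angluin and Kharitonov [4]).** Suppose that one of these problems is intractable: inverting RSA, factoring Blum integers, or deciding quadratic residuosity modulo a composite. Then nondeterministic finite automata over {0, 1} are not polynomially predictable with membership queries.

## 4 Learning SEC₂ Grammars from Frequencies

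The construction has two ingredients. Signs are stored in the lengths of runs of a letter, so that joining runs essentially multiplies their signs. The resulting product is then masked by the sign of a permutation, which can be read only after sufficiently many steps.

### 4.1 Storing signs in runs

We identify a distribution on the natural numbers with its generating polynomial in t. Adding independent variables multiplies their polynomials. We write f[y] for the coefficient of t^y and ‖f‖ for the sum of the absolute values of the coefficients. Note that ‖fg‖ ≤ ‖f‖‖g‖.

Let m and n be positive even integers, and put δ = n^{−m}. Define

$$
e(t)=\Big(\frac{1+t}{2}\Big)^{m}\,\frac{1+t+\dots+t^{mn}}{mn+1},
\qquad
o(t)=\frac{t^m}{4m}\Big(\frac{1-t+t^2-\dots-t^{n-1}}{n}\Big)^{m}.
$$

Then e(1) = 1, o(1) = 0, e(−1) = 0 and o(−1) = 1/(4m). Every coefficient of e up to its degree is at least 2^{−m}/(mn+1).

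**Lemma 1.** Let j ≥ 1 and ξ, ξ₁, …, ξ_j ∈ [−1, 1].

1. The polynomial e^j + ξo^j is a probability distribution. Its coefficients lie between 1/2 and 3/2 times those of e^j.
2. The product ∏ᵢ(e + ξᵢo) is within distance (j−1)δ of e^j + (ξ₁⋯ξ_j)o^j.

*Proof.* 1. The polynomial o is supported on the degrees m, …, mn. There e[y] = 1/(mn+1) and |o[y]| ≤ 1/(4mn). Hence |o[y]| ≤ e[y]/2 for all y, and consequently |o^j[y]| ≤ e^j[y]/2. The value of e^j + ξo^j at t = 1 is one.

2. We have

$$
\frac{1+t}{2}\cdot\frac{1-t+\dots-t^{n-1}}{n}=\frac{1-t^n}{2n},
$$

which has norm 1/n. Thus ‖eo‖ ≤ δ. Now

$$
(e^j+\xi o^j)(e+\xi' o)=e^{j+1}+\xi\xi' o^{j+1}+\xi' e^jo+\xi o^je .
$$

Each of the last two terms has norm at most δ. Multiplication by a distribution does not increase norms, so the statement follows by induction. ∎

### 4.2 The grammars

Fix positive integers d and R and a rational γ ∈ (0, 1]. Put

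- m = 2(d+1)(R+2)²,
- n = the least even integer that is at least N^{1/(R+2)²},
- D = (R+2)² deg e.

Then δ ≤ N^{−2d−2}. Asymptotic notation refers to N → ∞, with constants depending on d, R and γ.

For s ∈ {−1, 1}^N we define a stochastic grammar G_s over {0, 1, a, b, #}. Let name(i) be the binary expansion of i−1, padded to length ⌈log₂N⌉. At each moment the grammar stops, takes a lexical step, or takes a list step, each with probability 1/3.

**Lexical step.** Choose i uniformly in [N], and draw X from e + γsᵢo. Apply

$$
\langle\, \mathrm{name}(i),\ b,\ a^{X},\ a^{D-X}\,\rangle .
$$

We call γsᵢ the *bias* of the step.

**List step.** Choose a uniform permutation τ of {0, …, R}. Choose signs σ₀, …, σ_R uniformly, subject to σ₀⋯σ_R = sgn τ. Then draw independently

- Y_j from e^{j+1} + σ_j o^{j+1}, for 0 ≤ j < R,
- Y_R from e + σ_R o,
- W from e.

Form the *decoy entries* E_j = b^j a^{Y_j} for j < R, and the *true entry* E_R = □a^{Y_R}, where □ is a placeholder. Define u and v by

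$$
u\,\square\,v=\#E_{\tau(0)}\#E_{\tau(1)}\#\cdots\#E_{\tau(R)}\# .
$$

Apply

$$
\langle\, \lambda,\ u,\ v\,a^{W},\ a^{D-W-Y_0-\dots-Y_R}\,\rangle .
$$

If several choices give the same context, their probabilities are added. Every context contains exactly D letters a. We denote the distribution of sentences by P_s.

For example, let R = 2, and suppose that one lexical step follows a list step. The middle of the sentence has the form

$$
\#a^{y}\#b\,a^{y'}\#b\,a^{y''}\#,
$$

up to the order of the entries. Either entry containing b could be the true one, and the two readings give permutations of opposite signs. After two lexical steps, the true entry is the only one containing bb, and the sign becomes visible.

**Lemma 2.** The set of contexts of G_s does not depend on s. For large N, the complexity of G_s is at most N².

*Proof.* The first statement follows from Lemma 1(1).

There are O(Nn) lexical contexts, each of probability Ω(1/(Nn)). There are O(n^{R+2}) list contexts, each of probability Ω(n^{−R(R+1)/2−2}), which is Ω(1/N). Every context has length O(n), and its probability takes O(log N) bits. Since n = O(N^{1/9}) and n^{R+3} = O(N), the bound follows. ∎

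### 4.3 Properties of the grammars

The *plan* ω of a derivation records the types of its steps and the indices i of its lexical steps. Its *tail* is the sequence of indices after the last list step. If there is no list step, the tail is empty.

We may also run a plan with arbitrary biases in [−1, 1] at its lexical steps. The next lemma says that only the product of the biases in the tail matters, and only when the tail is long.

**Lemma 3.** Let ω be a plan with T lexical steps and a tail of length K. There are distributions P_{ω,x}, for x ∈ [−1, 1], with these properties.

1. If the biases in the tail have product x, the distribution of the sentence is within distance Tδ of P_{ω,x}.
2. P_{ω,x} is an affine function of x.
3. If K < R, then P_{ω,x} does not depend on x.

*Proof.* If there is no list step, the sentence consists of the names followed by b^T a^{TD}. It is determined by ω, and all three statements hold.

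Suppose that there are ℓ ≥ 1 list steps, and that the j-th one uses u_j, v_j and W_j. They divide the lexical steps into groups 0, …, ℓ. Let K_j be the size of group j, and let S_j be the sum of its variables X. Thus K_ℓ = K. The second and third parts of the sentence together read

$$
b^{K_0}u_1b^{K_1}\cdots u_{\ell-1}b^{K_{\ell-1}}\ \Lambda\ a^{W_\ell+S_{\ell-1}}v_{\ell-1}\cdots v_1a^{W_1+S_0},
$$

where Λ = u_ℓ b^K a^{S_ℓ} v_ℓ is the last list with its true entry filled in.

The first part is determined by ω. The fourth part consists of as many letters a as are needed to bring their total to (T+ℓ)D. So the sentence is a function of the following independent objects:

- the pairs (u_j, v_j) for j < ℓ, whose distributions do not involve the biases;
- the sums W_j + S_{j−1} for 1 ≤ j ≤ ℓ;
- the word Λ.

The variable W_j has distribution e + 0·o. By Lemma 1(2), the sum W_j + S_{j−1} is within distance K_{j−1}δ of e^{K_{j−1}+1}.

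Now condition on τ and the signs of the last list step. The true entry of Λ is b^K a^{Y_R+S_ℓ}. By Lemma 1(2), the exponent of a is within distance Kδ of e^{K+1} + σ_R x o^{K+1}.

Replace these distributions by their approximations, and call the resulting distribution of sentences P_{ω,x}. The errors add up to at most Tδ, which proves statement 1.

Put r_j = j+1 for j < R, and r_R = K+1. Let y_j be the number of letters a in entry j of Λ. Given τ, the product of any nonempty proper subset of the signs has mean zero, and the product of all of them is sgn τ. Therefore, after the replacement, (τ, y₀, …, y_R) has probability

$$
\frac1{(R+1)!}\Big(\prod_{j=0}^{R}e^{r_j}[y_j]\;+\;x\,\operatorname{sgn}\tau\prod_{j=0}^{R}o^{r_j}[y_j]\Big). \tag{1}
$$

This proves statement 2.

Finally, let K < R. Then r_K = r_R, and entries K and R both contain exactly K letters b. Exchange the labels K and R in τ, and exchange y_K with y_R. This involution preserves Λ and both products in (1), but reverses sgn τ. Hence the terms containing x cancel in the probability of every value of Λ. This proves statement 3. ∎

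The last cancellation is the principle behind the Capelli identities of ring theory: an alternating sum vanishes when two of its arguments coincide.

We next show that tails of length R do carry information. Put

$$
\kappa=3^{-R-2}\,\gamma^R\,(4m)^{-(R+1)(R+2)/2},\qquad \varepsilon=\kappa/12 .
$$

These positive constants do not depend on N.

**Lemma 4.** There are functions φ_I from words to {−1, 0, 1}, for I ∈ [N]^R, such that

$$
\mathbb E_{P_s}\varphi_I=\kappa N^{-R}\chi_I(s).
$$

They do not depend on s, have disjoint supports, and can be tabulated in time polynomial in N.

*Proof.* Let ω_I be the plan consisting of one list step followed by lexical steps with indices I. No other plan produces any of its sentences. Indeed, the binary prefix gives the indices, and the number of letters # gives the number of list steps. The letter after the binary prefix shows that the list step came first.

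In a sentence of ω_I, the numbers of letters b in the entries of Λ are τ(0), …, τ(R). So τ can be read from the sentence. Set

$$
\varphi_I=\operatorname{sgn}\tau\cdot(-1)^{|\Lambda|_a}
$$

on these sentences, and φ_I = 0 elsewhere. As R is constant, there are polynomially many such sentences.

If Y has distribution f, then (−1)^Y has mean f(−1). Write θ = 1/(4m). Given ω_I, τ and the signs, the mean of φ_I is

$$
\operatorname{sgn}\tau\cdot\prod_{j<R}(\sigma_j\theta^{j+1})\cdot\sigma_R\theta\cdot(\gamma\theta)^R\chi_I(s)
=\gamma^R\theta^{(R+1)(R+2)/2}\chi_I(s).
$$

The plan ω_I has probability 3^{−R−2}N^{−R}, and the formula follows. ∎

**Corollary 4.1.** Let Q be within distance ε of P_s. Let the numbers q_I satisfy Σ_I |q_I − 𝔼_Q φ_I| ≤ ε. Then sgn q_I = χ_I(s) for at least three quarters of the I ∈ [N]^R.

*Proof.* The supports are disjoint, so Σ_I |q_I − 𝔼_{P_s} φ_I| ≤ 3ε = κ/4. Each wrong sign contributes at least κN^{−R} to this sum. ∎

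### 4.4 Non-learnability from random positive data

**Theorem 1.** Under Assumption 1, stochastic SEC₂ grammars over a binary alphabet have no efficient learner from frequencies. This holds even if the stopping probability is 1/3 and the learner is given the base and the set of contexts.

*Proof.* Coding each letter by three bits reduces our five-letter alphabet to a binary one.

Suppose that an efficient learner exists, with integer exponent d. Take k and γ from Assumption 1 for c = 2d+3. Use the grammars G_s with R = k², and run the learner with M = N² and the constant ε above. By Lemma 2, we can give it the contexts without knowing s. For large N it requests at most N^{2d+1} sentences.

*Longer equations.* Assume for the moment that s₁ is known. To obtain a (k−1)-equation of bias γ, wait for a k-equation whose last index is 1, delete that index, and multiply z by s₁. This uses N equations on average.

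Every K ≥ k² can be written as αk + β(k−1) with integers α, β ≥ 0. Concatenate the indices of α fresh k-equations and β fresh (k−1)-equations, and multiply their signs. The result is a K-equation of bias γ^{α+β}, where α+β ≤ K.

*Simulating a sentence.* Draw the types of the steps as the grammar does, and let K be the length of the tail.

If K < R, choose all indices uniformly and run the plan with all biases zero.

If K ≥ R, construct a K-equation (I, z) as above and use I as the tail. Give the first step of the tail the bias γ^{K−α−β}z, and give its other steps bias 1. Outside the tail, use uniform indices and bias zero.

The plan has the correct distribution. When K ≥ R, the product x of the biases in the tail has conditional mean γ^K χ_I(s), which is its value in G_s. By Lemma 3(2), the average of P_{ω,x} over z is therefore the distribution that Lemma 3 associates with G_s. When K < R, the same holds by Lemma 3(3).

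The expected number of steps is two. By Lemma 3(1), each simulated sentence is thus within distance O(δ) of P_s. The whole sample is within distance O(N^{2d+1}δ) = o(1) of a genuine sample. It uses O(N^{2d+2}) equations on average.

*The test.* Let Q be the learner's output. Compute numbers q_I as in Corollary 4.1. If Q is given by an evaluator, sum over the tables of Lemma 4. If it is given by a sampler, estimate all the means from N^{O(R)} samples of Q, with failure probability o(1). In both cases the time is polynomial, and no further equations are used.

Now form N fresh R-equations (I, z), each from k input equations. Accept if the average of z·sgn q_I is at least γ^k/4.

Since s₁ is unknown, perform the whole procedure for both of its values, and accept if either run accepts. Abort any run that exceeds the learner's time bounds or the supply of equations. By Markov's inequality, N^{2d+3} equations suffice with probability 1 − o(1).

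Suppose that the input consists of genuine equations. With probability at least 2/3 − o(1), the run with the correct s₁ obtains signs that are right on three quarters of the tuples. The mean of z·sgn q_I is then at least γ^k/2, so the run accepts with probability 1 − o(1).

If the input is uniformly random, the mean is zero in both runs, and we accept with probability o(1). The advantage exceeds 1/2 for large N, contrary to Assumption 1. ∎

Many methods use a corpus only through averages. A *statistical query* of tolerance η is a function ψ from words to [−1, 1]. It may be answered by any number within η of the mean of ψ. For such methods we need no assumption. The proof uses the familiar second-moment argument for parities [9, 15].

**Theorem 2.** For every positive integer d there is ε > 0 such that the following holds for infinitely many M. No algorithm, whatever its running time, learns all stochastic SEC₂ grammars of complexity at most M to distance ε, with probability 2/3, from M^d statistical queries of tolerance M^{−d}.

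*Proof.* Take γ = 1, R = 6d+1 and M = N², and choose s uniformly. Let P_* be the average of P_{ω,0} over plans, and let μ(I) be the probability that the tail is I. By Lemma 3, every query ψ satisfies

$$
\mathbb E_{P_s}\psi-\mathbb E_{P_*}\psi=\sum_{|I|\ge R}c_I\chi_I(s)+O(\delta), \tag{2}
$$

where the c_I do not depend on s. Moreover |c_I| ≤ μ(I), because an affine map from [−1, 1] into itself has slope of absolute value at most one.

The mean of χ_I(s)χ_J(s) is zero unless every index occurs an even number of times in IJ. For independent uniform sequences of lengths K, K′ ≥ R, this event has probability at most (K+K′)^R N^{−R}. To see this, pair the first unpaired position with another position carrying the same index, and do so R times. There are at most (K+K′)^R possible choices, each of probability N^{−R}.

The distribution of tail lengths decays geometrically and does not depend on N. Hence the sum in (2) has second moment O(N^{−R}). By Markov's inequality applied to its square, 𝔼_{P_*}ψ is a valid answer except with probability O(N^{4d−R}).

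Fix the algorithm's random choices and answer all its queries according to P_*. Its queries and its output Q are then independent of s. All N^{2d} answers are valid except with probability O(N^{6d−R}) = o(1).

If Q is within distance ε of P_s, Corollary 4.1 gives

$$
N^{-R}\sum_{I\in[N]^R}\operatorname{sgn}(\mathbb E_Q\varphi_I)\,\chi_I(s)\ \ge\ \tfrac12 .
$$

The left side has second moment O(N^{−R}), by the same pairing bound. So the algorithm succeeds with probability o(1) on average over s. ∎

## 5 Learning SEC_p Languages from Corrections

We now turn from distributions to the languages themselves.

### 5.1 The two-dimensional case

We embed an automaton in an SEC₂ language in such a way that its individual transitions leave no trace. Representing a state by a position inside a run of letters is a classical device; see [12]. The additional step is to supply contexts that generate every ill-formed combination of transitions, without completing a false computation.

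Let A be a nondeterministic automaton over {0, 1} with states 1, …, h. Let Γ = {0, 1, a, b, ⊢, ⊣}. The *code* of a binary word y = y₁⋯y_j is

$$
\mathrm{code}(y)=\ \vdash a^{2h}\,y_1y_1\,a^{2h}\cdots y_jy_j\,a^{2h}\dashv\dashv bb .
$$

Every code has odd length.

Let Φ consist of the words that have length at most 2h+2, contain at most three letters other than a, and are not factors of any code. Let U consist of all words of even length and all words with a factor in Φ. These sets depend only on h, and U contains no code.

**Lemma 5.** There is an SEC₂ grammar G_A, constructible in polynomial time, such that

$$
L(G_A)=U\cup\{\mathrm{code}(y): y\in L(A)\}.
$$

*Proof.* Let F consist of Γ² and all words ρfρ′ of odd length, where f ∈ Φ and ρ, ρ′ ∈ Γ ∪ {λ}. This set has polynomial size.

We have F* = U. A product of odd length contains a generator of odd length, and hence a factor in Φ. Conversely, let a word of odd length have a factor f ∈ Φ. Extend f by at most one letter on each side, so that the remaining prefix and suffix have even length. The extended factor belongs to F, and the rest is a product of words in Γ².

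The contexts of G_A are

- ⟨λ, ⊢a^{2i}, bb, λ⟩, for each initial state i;
- ⟨λ, a^{2h−2i} ρρ a^{2j}, λ, λ⟩, for each transition from i to j on the letter ρ;
- ⟨λ, a^{2h−2i} ⊣⊣, λ, λ⟩, for each final state i;
- ⟨λ, λ, λ, f⟩, for each f ∈ F.

The last kind generates U. An accepting computation on y gives a derivation of code(y). This proves one inclusion.

Now let w ∈ L(G_A) \ U. Then w has odd length and no factor in Φ. Its fourth part lies in U and has no factor in Φ, so it has even length. Among the first three kinds of context, only the first has odd total length. A context of the first kind was therefore used, and w contains both ⊢ and bb.

The absence of factors in Φ forces the following, as far as w extends.

- Nothing precedes ⊢.
- After ⊢, 00 or 11 comes a^{2h}, and then one of 0, 1, ⊣.
- That last letter is then repeated.
- After ⊣⊣ comes bb, and nothing follows bb.

Thus w = code(y) for some y, and the second part of w is this code without its final bb.

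Erasing the letters a shows that the second part was written by one initial context, then transition contexts spelling y, then one final context. Suppose that one of these ends in state j and the next begins in state i. The run between them has length 2j + 2h − 2i. This must equal 2h, so i = j. The contexts therefore form an accepting computation on y. ∎

**Theorem 3.** Under any of the assumptions of Fact 1, SEC₂ languages over a six-letter alphabet are not polynomially predictable with correction queries of both kinds. Hence they are not learnable in polynomial time from correction and equivalence queries, with any hypotheses that can be evaluated in polynomial time.

For every fixed r, this remains true if the learner also receives a positive sample of polynomial size containing all sentences derivable in at most r steps.

*Proof.* We turn a predictor for L(G_A) into a predictor for L(A). By adding useless states, we may take h to be the given size bound.

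Replace each labelled example y, and the final word to be classified, by its code. By Lemma 5, the labels are preserved. Membership of any word in L(G_A) can be decided in polynomial time with at most one membership query to A.

Membership also suffices to answer corrections. If w ∈ L(G_A), the two answers are λ and w. Otherwise w has odd length, so appending any letter gives a word of U. If ρ is the least letter of Γ, then ρ is the least completion of w, and wρ is a nearest sentence in edit distance.

For the additional sample, take the automaton on the same h states with all transitions and with every state initial and final. Its grammar contains all the contexts of G_A. List its sentences derivable in at most r steps, and use membership queries to keep those in L(G_A). This takes polynomial time for fixed r.

We have obtained a polynomial predictor for nondeterministic automata with membership queries, contrary to Fact 1. ∎

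### 5.2 The one-dimensional case

The dimension in Theorem 3 cannot be lowered. The following argument applies Angluin's method of locating a faulty rule in a derivation [2].

**Theorem 4.** SEC₁ languages are exactly learnable from equivalence queries and correction queries of either kind. The hypotheses are SEC₁ grammars, and the time is polynomial in the size of the target and the length of the longest counterexample.

*Proof.* The base is the unique shortest sentence, so it is the correction of λ. Maintain a set H of contexts, initially empty, and ask whether the base and H generate the target L.

On a positive counterexample w, add to H every pair of factors of w, except (λ, λ) and the pairs discarded earlier.

On a negative counterexample w, parse it with the hypothesis. This gives a derivation w₀, w₁, …, w_j = w with w₀ ∈ L and j ≤ |w|. Use queries to find the first wᵢ ∉ L, and discard the context that produced it.

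In dimension one, every context of the target maps L into L. So no nonempty target context is ever discarded. Each positive counterexample therefore adds a target context that was missing from H.

If the target has q contexts and counterexamples have length at most ℓ, there are at most q positive counterexamples. They add O(qℓ⁴) contexts in total, and each negative counterexample removes one permanently. ∎

## 6 Concluding Remarks

The absence of nonterminals makes SEC grammars look easy to learn, because every context is exhibited by a short sentence. However, a sentence does not show where its four parts meet. We have seen that these hidden boundaries can carry a cryptographic secret.

Under the stated assumptions, frequencies do not allow efficient learning of the distributions in any mildly context-sensitive family SEC_p. Corrections do not allow efficient learning of the languages either. For corrections, the change occurs exactly between dimensions one and two.

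These results need an unbounded number of contexts, so they are consistent with [5, 6, 21]. In Theorems 1 and 2, the accuracy ε depends on the exponent of the learner. This is unavoidable when the stopping probability is 1/3, since memorizing frequent sentences then learns the distribution from M^{O(log(1/ε))} examples.

Both constructions use long contexts and ambiguity, and the first also uses carefully chosen probabilities. They do not settle the cases of unambiguous grammars or of equiprobable contexts, which are natural restrictions to study next.

## References

1. M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
2. D. Angluin. Learning k-bounded context-free grammars. Technical report, Yale University, 1987.
3. D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
4. D. Angluin, M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences* 50, 1995.
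5. L. Becerra-Bonache. Learning SEC_p languages from only positive data. *Triangle* 8, 2012.
6. L. Becerra-Bonache, J. Case, S. Jain, F. Stephan. Iterative learning of simple external contextual languages. *ALT*, 2008.
7. L. Becerra-Bonache, A. H. Dediu, C. Tîrnăucă. Learning DFA from correction and equivalence queries. *ICGI*, 2006.
8. L. Becerra-Bonache, C. de la Higuera, J.-C. Janodet, F. Tantini. Learning balls of strings from edit corrections. *Journal of Machine Learning Research* 9, 2008.
9. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
10. A. Clark. Strong learning of some probabilistic multiple context-free grammars. *Mathematics of Language*, 2021.
11. A. Clark, F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* 5, 2004.
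12. K. Culik II, F. E. Fich, A. Salomaa. A homomorphic characterization of regular languages. *Discrete Applied Mathematics* 4, 1982.
13. A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
14. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
15. V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
16. E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.
17. J. J. Horning. *A Study of Grammatical Inference*. PhD thesis, Stanford University, 1969.
18. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
19. P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
20. T. Kuriyama. The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644, 2026.
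21. T. Oates, T. Armstrong, L. Becerra-Bonache, M. Atamas. Inferring grammars for mildly context sensitive languages in polynomial-time. *ICGI*, 2006.
22. R. Yoshinaka. Efficient learning of multiple context-free languages with multidimensional substitutability from positive data. *Theoretical Computer Science* 412, 2011.
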